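# Tight Communication Bounds for Evenly Distributed CNN Layers on Meshes of Two to Six Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li et al. gave 2D, 2.5D and 3D distributed algorithms for a convolutional neural network (CNN) layer. Existing lower bounds for a layer fix the arithmetic, so they leave open how much other arithmetic or coded messages could save. We prove lower bounds for *all* algorithms that compute the layer exactly over a finite field from a balanced, unreplicated data distribution. On meshes of dimension two and three, the costs of Li et al. are optimal up to constant factors, including their dependence on the stencil. In dimensions four to six they can be improved by a polynomial factor, which we determine.

These results assume power-of-two mesh sides with the two longest equal, and a stencil no smaller than the stride and at most half as wide as the image. The processor count ranges from a constant times the size ratio of the two smaller tensors up to the size of the second largest.

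## CCS CONCEPTS

• **Theory of computation** → **Distributed algorithms**; **Communication complexity**.

## KEYWORDS

neural networks; communication lower bounds; mesh networks

## 1 INTRODUCTION

Communication lower bounds for CNNs apply to prescribed sets of arithmetic operations. Demmel and Dinh [10] and Chen et al. [7] treat *direct* algorithms, which reorder the usual loop nest. Other work treats Winograd's algorithm [20] and given nested bilinear algorithms [14]. The contention bounds of Ballard et al. [4] account for the network, but also fix the computation graph.

More is known for matrix multiplication. Savage [17] proved area–time bounds that hold for all algorithms. Gupta, Suomela and Vahidi [12] proved unconditional bounds for rectangular products in the low-bandwidth model. Stout [19] multiplied n×n matrices over a ring in optimal time on a three-dimensional mesh of n² processors.

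In this paper, we consider arbitrary algorithms for the layer

$$Out[b,k,w,h]=\sum_{c,r,s} In[b,c,\sigma_w w+r,\sigma_h h+s]\cdot Ker[k,c,r,s]. \tag{1}$$

Each index i has N_i values, and σ_w, σ_h are the strides. Li, Xu, Sukumaran-Rajam, Rountev and Sadayappan [15] arrange the processors in a logical grid and obtain three communication costs. These contain the stencil factor (N_rN_s)^{1/2} or (N_rN_s)^{1/3}. Fast convolution makes the number of multiplications essentially independent of the stencil, so one might expect to remove these factors too. We show that, when the processors are physically connected as a grid, the dimension of the grid determines how much can be removed.

The main observation is that the matrices linking pairs of tensors in Eq. 1 have blocks in which every square submatrix is generically nonsingular, despite the repetition of entries caused by the stencil. The lower bound then takes two steps: (1) an inequality of Loomis–Whitney type for arbitrary protocols (Sec. 2.1), and (2) its application to many disjoint cuts of the mesh (Sec. 2.2). Sec. 2.3 gives matching algorithms, including the exchange of halos.

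## 2 BACKGROUND

**Problem Parameters:** A *pixel* is a triple (b,w,h). Write

$$N_{bhw}=N_bN_wN_h,\quad R=N_r/\sigma_w,\quad S=N_s/\sigma_h,\quad \rho=RS,\quad C=\sigma_w\sigma_hN_c .$$

We assume throughout that 1 ≤ R ≤ N_w/2 and 1 ≤ S ≤ N_h/2. Let n₁ ≤ n₂ ≤ n₃ be the numbers N_k, C and N_{bhw}/ρ in sorted order. Up to constant factors, the three tensors have ρn₁n₂, ρn₁n₃ and ρn₂n₃ entries. For P processors, define

$$D=\rho n_2n_3,\qquad \Lambda=\rho n_1^2,\qquad Q=P\Lambda/D\le P. \tag{2}$$

Strides are removed by the standard polyphase reduction. Regard (c, r mod σ_w, s mod σ_h) as the input channel. This gives a unit-stride layer with C input channels. Setting some kernel entries to zero leaves a ⌊R⌋×⌊S⌋ stencil, and padding with zeros gives a ⌈R⌉×⌈S⌉ stencil. Either operation changes ρ and each n_i by a factor of at most 4.

**Machine Model:** A word is an element of a finite field F_q. Each tensor entry has one *owner*, chosen by the algorithm independently of the input values. Inputs start at their owners, and outputs must end at theirs. An algorithm is *β-balanced* if no processor owns more than βD/P entries.

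Words cross network links according to a fixed schedule. Each word may be any function of what its sender knows. Local memory and computation are unlimited, and work need not be balanced. Shared randomness is allowed if, on every input, the whole output is correct with probability at least 7/8. The *cost* is the maximum number of words sent and received by a processor, including forwarded words.

Lower bounds in this model also cover two other settings.

- An adaptive synchronous algorithm with T steps, and one word per link per step, has a fixed schedule with O(T) words per link: encode silence as a message.
- A division-free arithmetic algorithm over ℂ has its constants in a finitely generated ring. Reducing modulo a maximal ideal gives an algorithm over a finite field with the same schedule.

**Meshes:** We consider p₁×⋯×p_d meshes, with or without wraparound links. The sides are powers of two, and p₁ = p₂ ≥ p₃ ≥ ⋯ ≥ p_d. Define

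$$v(x)=\prod_i\min(p_i,x)\quad(1\le x\le p_1),\qquad v(x)=x^2\quad(0<x<1).$$

The ratio v(x)/x² is nondecreasing, and v(2x) ≤ 2^d v(x). Let λ be the solution of

$$v(\lambda)=Q. \tag{3}$$

For Q ≥ 1, λ is the side of a submesh with Q processors. Hidden constants depend on d and β, and in upper bounds also on the characteristic of the field.

**Theorem 1.** *For every d ≥ 2 and β ≥ 1 there is a constant γ such that, if P ≥ γn₃/n₂, every β-balanced algorithm on such a mesh transmits Ω(Dλ) words in total. Its cost is therefore Ω(Dλ/P).*

**Theorem 2.** *If 2 ≤ d ≤ 6 and n₃/n₂ ≤ P ≤ ρn₁n₃, there is a deterministic O(1)-balanced algorithm on such a mesh with cost O(Dλ/P). If also d ≤ 3 and P ≤ n₂n₃, a direct algorithm suffices.*

Table 1 lists the main cases. Substituting Eq. 2 in its first three rows gives the expressions of [15], up to constant factors.

| Condition | Cost | Counterpart in [15] |
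|---|---|---|
| p×p mesh, or any of our meshes with Q ≤ 1 | (D/P) Q^{1/2} | 2D: second term of Eq. 7, when *Out* is largest |
| p×p×z mesh, z³ ≤ Q | (D/P)(Q/z)^{1/2} | 2.5D: Eq. 9 with M_L = zD/P |
| p×p×p mesh, Q ≥ 1 | (D/P) Q^{1/3} | 3D: Eq. 8 |
| d = 4, 5, 6 with equal sides, Q ≥ 1 | (D/P) Q^{1/d} | none |

Table 1: Order of the optimal cost over all β-balanced algorithms, for a sufficiently large constant β and γn₃/n₂ ≤ P ≤ ρn₁n₃.

For large Q, no direct algorithm attains the last row on any network. A processor that touches M entries performs O(√ρ M^{3/2}) of the ρ²n₁n₂n₃ loop iterations [10, Lemma 4.2]. Balanced direct algorithms therefore cost Ω((D/P)Q^{1/3}), and Theorem 2 improves on them by a factor of order Q^{1/3−1/d}.

For the 2D cost we also obtain the leading constant.

**Theorem 3.** *Consider a deterministic algorithm on any network. The initial memory contents may be arbitrary functions of the inputs. If a processor ends with m entries of Out, then the number of words that it initially holds or later receives is at least*

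$$(1-1/q)\bigl(2C\sqrt{\rho m}-2\rho C^2\bigr).$$

For m = N_kN_{bhw}/P, the quantity 2C√(ρm) is exactly the second term of Eq. 7 in [15], which counts a processor's input words without halos. That term, including its factor 2, cannot be improved as q and m/(ρC²) tend to infinity.

## 2.1 Lower Bounds: Arbitrary Networks

Introduce a tensor Z with the same shape and owners as *Out*. Then

$$\Phi(In,Ker,Z)=\sum_{b,k,w,h} Z[b,k,w,h]\,Out[b,k,w,h]$$

is trilinear. The first lemma is a finite-field form of Abelson's mixed-derivative bound [1], proved by the discrepancy argument for inner product [8].

**Lemma 4.** *Suppose e words cross between a set U of processors and its complement. Let x consist of entries of one argument of Φ that are owned in U. Let y consist of entries of a second argument that are owned outside U. For any value of the third argument, the matrix H = ∂²Φ/∂x∂y has rank at most e.*

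*Proof.* Set the other entries of the first two arguments to zero, so that Φ = xᵀHy. After running the algorithm, each side can evaluate its part of the sum defining Φ without communication. Let Φ′ be the sum of the two results. Fix the random choices so that Φ′ = Φ for at least 7/8 of the pairs (x,y).

The transcripts divide these pairs into at most q^e rectangles. On each rectangle, Φ′ has the form f(x)+g(y). Let χ be a nontrivial additive character. By orthogonality of characters, the kernel χ(xᵀHy) has operator norm q^{−rank(H)/2} with respect to uniform probability measures. A rectangle of measure μ thus contributes at most √μ·q^{−rank(H)/2} in absolute value to E χ(Φ−Φ′). Cauchy–Schwarz gives

$$3/4\le|\mathbb E\,\chi(\Phi-\Phi')|\le q^{(e-\operatorname{rank}H)/2}.$$

Since (3/4)² > 1/q, the integer e − rank H is nonnegative. ∎

**Lemma 5.** *Let I, J ⊂ ℤ⁴ be finite, and let the values ξ_u, u ∈ ℤ⁴, be independent and uniform in F_q. The matrix (ξ_{i+j}), with i ∈ I and j ∈ J, has expected rank at least (1−1/q) min(|I|,|J|).*

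*Proof.* We may assume |I| = |J| = t. First treat the ξ_u as indeterminates and order ℤ⁴ lexicographically. The variable with index max I + max J occurs exactly once in the matrix. Its cofactor is nonzero by induction, so the determinant is a nonzero polynomial of degree t.

At a point where the corank is κ, constant row operations make κ rows vanish. The determinant therefore has multiplicity at least κ there. The multiplicity Schwartz–Zippel lemma [11] states that a nonzero polynomial of degree t has average multiplicity at most t/q over the points with coordinates in F_q. Hence the expected corank is at most t/q. ∎

Taking rows (b,0,σ_w w,σ_h h) and columns (0,c,r,s) shows that the lemma applies to every submatrix of the matrix with entries In[b,c,σ_w w+r,σ_h h+s]. It also applies to matrices with independent entries.

**Proposition 6.** *There is an absolute constant 0 < ε < 1 with the following property. Partition the processors of any network into groups, each owning at most m ≤ ερn₂² entries. Then at least εD·min(1, √(Λ/m)) words pass between groups.*

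*Proof.* Use the polyphase reduction to obtain unit strides and integers R, S. Call a pixel *interior* if R−1 ≤ w < N_w and S−1 ≤ h < N_h. There are N′ ≥ N_{bhw}/4 interior pixels. When counting entries of *In* and Z, we count only those at interior pixels.

Redefine n_i, D and Λ with N′ in place of N_{bhw}. All parameters have changed by bounded factors, which ε absorbs. Name the three tensors A, B and X so that their counted sizes are exactly ρn₁n₂, ρn₁n₃ and D.

Each pair of tensors has a block-diagonal matrix of mixed derivatives:

- For Z and *Ker*, there is one block for each k, with entries In[b,c,w+r,h+s].
- For *In* and *Ker*, there is one block for each c, with entries Z[b,k,w−r,h−s]. These indices are in range because the pixel is interior.
- For *In* and Z, set *Ker* to zero except at r = s = 0. There is one block for each pixel, with entries Ker[k,c,0,0].

Lemma 5 applies to every submatrix of every block. The blocks divide each tensor of a pair into *slices*. Let s_A and s_B be the slice sizes of A and B in their pairings with X. Let ν be the number of entries of X that lie in a given slice of each of its two pairings.

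| X | n₁ | s_A, s_B in some order | ν |
|---|---|---|---|
| Z | C | ρC, C | 1 |
| *In* | N_k | ρN_k, N_k | 1 |
| *Ker* | N′/ρ | N′, N′ | ρ |

Table 2: Slice sizes. In every case s_As_B/ν = Λ.

Consider a group that owns l entries of X, α of A and α′ of B, and exchanges e words with other groups. Suppose it owns l_i entries of X and α_i entries of A in slice i of their pairing. Apply Lemma 4 to its entries of X and the entries of A that it does not own. Averaging over the third tensor and using Lemma 5 gives

$$\sum_i\min(l_i,\ s_A-\alpha_i)\le 2e .$$

Call slice i *saturated* if l_i > s_A − α_i. The unsaturated slices contain at most 2e of the group's entries of X. There are at most (2e+α)/s_A saturated slices. The same reasoning applies to B. Counting the entries of X whose two slices are both saturated, we obtain

$$l\le 4e+\frac{(2e+\alpha)(2e+\alpha')}{\Lambda}. \tag{4}$$

We also have l ≤ m. The minimum of two nonnegative numbers is at most their geometric mean, so

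$$l\le4e+\sqrt{m/\Lambda}\,\sqrt{(2e+\alpha)(2e+\alpha')}.$$

Sum over the groups, write E for the sum of their values of e, and apply Cauchy–Schwarz:

$$D\le4E+\sqrt{m/\Lambda}\,(2E+\rho n_1n_3).$$

If m ≤ ρn₂²/16, then √(m/Λ)·ρn₁n₃ ≤ D/4. It follows that E ≥ (D/8) min(1, √(Λ/m)). The number of words passing between groups is E/2. ∎

For the leading constant, we need the contributions of *In* and *Ker* to add. We order the outputs so that each block of them involves new variables, as in the vertex-addition constructions of low-rank matrix completion [18].

*Proof of Theorem 3.* We work with the original strides. Choose all inputs independently and uniformly, and measure entropy in base q. The number u of words held or received is at least the entropy of the m outputs.

Order the output pixels lexicographically. The *fresh* entries of a pixel are the C entries of *In* that it reads with r ≥ N_r−σ_w and s ≥ N_s−σ_h. No earlier pixel reads them.

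Suppose m_k of the outputs lie in channel k. Call the first min(m_k, ρC) of them *early* and the rest *late*. Here ρC = N_cN_rN_s is the size of Ker[k,·,·,·]. Let m′_x be the number of late outputs at pixel x.

Form one block from the late outputs of each pixel, allowing empty blocks, and list these blocks in pixel order. Form another block from the early outputs of each channel with m_k > 0. Insert it just after the block of the last pixel that it involves. We bound the entropy of each block conditional on its predecessors.

**Case 1: the block of channel k.** No predecessor depends on Ker[k,·,·,·]. Conditioning on all other inputs determines the predecessors and can only decrease the conditional entropy. The block is then a linear function of Ker[k,·,·,·], so its conditional entropy is the expected rank of that function. By Lemma 5, this is at least (1−1/q) min(m_k, ρC).

**Case 2: the block of pixel x.** Its predecessors involve only earlier pixels, so they do not depend on the fresh entries of x. Given all other inputs, the block is an affine function of these entries. Its matrix consists of m′_x×C distinct entries of *Ker*. The conditional entropy is therefore at least (1−1/q) min(m′_x, C).

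By the chain rule, u ≥ (1−1/q)y, where

$$y=\sum_k\min(m_k,\rho C)+\sum_x\min(m'_x,C).$$

Let i channels have m_k > ρC, and let j pixels have m′_x > C. Then ρCi + Cj ≤ y, so ij ≤ y²/(4ρC²). At most ij late outputs lie at these j pixels, and there are at most y other outputs. Thus

$$m\le y+\frac{y^2}{4\rho C^2}\le\frac{(y+2\rho C^2)^2}{4\rho C^2}.$$

Solving for y proves the theorem. ∎

## 2.2 Lower Bounds: Meshes

*Proof of Theorem 1.* Take γ = β/ε.

**Case 1: Q < 2^d γ.** Let each processor be a group. It owns at most βD/P ≤ ερn₂² entries, because P ≥ γn₃/n₂. By Proposition 6, the total traffic is at least

$$\varepsilon D\min(1,\sqrt{Q/\beta})=\Omega(D\sqrt Q).$$

This suffices, since v(x) ≥ x² implies λ ≤ √Q.

**Case 2: Q ≥ 2^d γ.** Let ℓ ≥ 1 be the largest integer with 2ℓ ≤ p₁ and v(2ℓ) ≤ Q/γ. Since v(p₁) = P > Q/γ, we have 2ℓ+2 ≤ p₁ and v(2ℓ+2) > Q/γ. Monotonicity of v(x)/x² gives λ ≤ √γ(2ℓ+2), so ℓ = Ω(λ).

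On every axis, label each link between coordinates x and x+1 by x mod ℓ. Leave wraparound links unlabeled. Deleting the links with any one label leaves components with at most v(2ℓ) processors. Each component owns at most

$$(Q/\gamma)(\beta D/P)=\varepsilon\Lambda\le\varepsilon\rho n_2^2$$

entries. By Proposition 6, the links with that label carry at least εD words. The ℓ label classes are disjoint, so the total traffic is at least εDℓ = Ω(Dλ). ∎

## 2.3 Distributed CNN: Matching Algorithms

We express the layer as a product of polynomial matrices. The largest matrix stays within small submeshes, and the other two are broadcast or reduced between them, as in [15]. Each submesh then uses fast multiplication. We first give three tools.

**Lemma 7.** *Let η, x ≥ 1. Suppose each processor is the source and destination of O(η) words, and each word must travel distance O(x). The words can be routed at cost O(ηx).*

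*Proof.* There are 2^d shifted partitions of the mesh into boxes of side O(x) such that each source and its destination share a box in some partition. Within a box, bipartite edge coloring splits the demands into O(η) partial permutations. Any permutation of a box with sides O(x) can be routed offline in O(x) steps, with one word per link per step [3]. ∎

The second tool keeps neighboring parts of an image close together. It is a version of the classical folding of grids [2].

**Lemma 8.** *A two-dimensional grid with n nodes can be mapped to any of our meshes with J nodes so that each mesh node receives O(⌈n/J⌉) grid nodes and adjacent grid nodes map to distance O(1).*

*Proof.* Pad the grid and contract rectangular blocks so that it has J nodes and power-of-two sides. For powers of two u ≤ p ≤ u′, fold a u′×u grid into a p×(uu′/p) grid by

$$(x,y)\mapsto\bigl(\operatorname{zig}(x),\ \lfloor (y+xu/p)/2\rfloor\bigr),$$

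where zig repeats the sequence 0,…,p−1,p−1,…,0. Adjacent nodes map to distance at most 2. The second coordinate of an image confines x to an interval of length at most 3p. The first coordinate then leaves at most four values of x, each with at most two values of y.

The longer side of the contracted grid is at least √J, and every mesh side is at most √J. The base-two logarithms of the grid sides, padded with zeros, therefore majorize those of the mesh sides. An integer vector can be turned into any integer vector that it majorizes by at most d−1 integer transfers, each moving two coordinates toward one another [13]. Each transfer is one fold, and composing these folds proves the lemma. ∎

The third tool uses breadth-first recursion on a bilinear algorithm, as in [5, 19]. Let ω be the matrix multiplication exponent of the field.

**Lemma 9.** *Suppose ω < 2d/(d−1). Consider a box of V processors whose sides are powers of two at most ℓ, where ℓ is a power of two. It must compute I products of t×t matrices whose entries are polynomials with κ coefficients. Inputs and outputs are spread evenly. If η ≥ max(1, It²κ/V), cost O(ηℓ) suffices.*

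*Proof.* Take a large constant power of two θ, and put

$$k_1=\lceil\sqrt{2\theta^{d-1}}\rceil,\qquad k_2=2\theta^{d-1}.$$

By the assumption on ω, a k₁×k₁ matrix product has a bilinear algorithm with at most θ^d multiplications. So does a product of polynomials with k₂ coefficients, since O(k₂ log k₂) multiplications suffice over any field [6]. Add dummy products so that both algorithms use exactly θ^d. Pad t to a power of k₁ and κ to a power of k₂. This is done once and costs a constant factor.

If ℓ < θ, gather the data at one processor and return the results. If t = κ = 1, send the two factors of each product to the owner of its result. Both base cases cost O(ηℓ).

Otherwise, apply the matrix algorithm to blocks if t > 1, and the polynomial algorithm to blocks of coefficients if t = 1. Each instance becomes θ^d instances, and It²κ is multiplied by at most θ/2. Split the box by capping its sides at ℓ/θ. The number of sub-boxes divides θ^d, so we can give each the same number of instances, spread evenly over its processors.

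Each new input word is a linear combination of O(1) old words, and each old word is used O(1) times. The same holds when the results are combined. By Lemma 7, these movements cost O(ηℓ). The cost therefore satisfies

$$T(\eta,\ell)\le O(\eta\ell)+T(\eta\theta/2,\ \ell/\theta).$$

The product ηℓ halves at each level, so T(η,ℓ) = O(ηℓ). ∎

Over every field ω < 2.376 [9], so Lemma 9 applies for d ≤ 6. We now prove Theorem 2.

**Polynomial Form:** Use the polyphase reduction, rounding R and S up. Cut each input image into R×S *patches*, padding with zeros. With the images placed end to end, the patches form a two-dimensional grid with n = Θ(N_{bhw}/ρ) nodes.

Represent an image fragment by the polynomial with its entries as coefficients of ξ^xζ^y. Represent a stencil by

$$\sum_{r,s} Ker[k,c,r,s]\,\xi^{R-1-r}\zeta^{S-1-s}.$$

The layer becomes a product of an N_k×C matrix and a C×n matrix in either of two standard ways.

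- *Overlap-save:* each fragment is a window of 2×2 patches. Each entry of *In* is copied to at most four windows, and each entry of *Out* is one coefficient of the product.
- *Overlap-add:* each fragment is one patch. Each entry of *Out* is a sum of at most four coefficients belonging to neighboring patches.

The substitution ζ = ξ^{3R} causes no collisions in the product and leaves univariate polynomials with O(ρ) coefficients.

Name the two factors and their product A, B and X so that, up to transposition and constant factors, their shapes are n₁×n₂, n₁×n₃ and n₂×n₃. Use overlap-add if X corresponds to *In*, and overlap-save otherwise. The halo exchange then involves only A or B.

**Parameters for the Processor Grid:** The hypothesis on P gives max(1,Q) ≤ Pn₂/n₃ ≤ P. Let ℓ ≤ ℓ′ be the largest powers of two in [1,p₁] such that

$$V:=v(\ell)\le\max(1,Q),\qquad V':=v(\ell')\le Pn_2/n_3 .$$

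Both inequalities are tight within a factor 2^d. Divide the mesh into *districts* with sides min(p_i,ℓ′). Divide each district into *cells* with sides min(p_i,ℓ).

Put g = ℓ′/ℓ. A district consists of z = V′/(g²V) *slabs*, each a g×g array of cells along the first two axes. Write z = z₁z₂, where z₁ and z₂ are powers of two within a factor 2 of each other. Finally, set

$$t=n_2\sqrt{V/V'}=\Theta\bigl(n_1\sqrt{V/Q}\bigr),\qquad \eta=\rho n_1n_2/V'=\Theta(\rho n_1n_3/P). \tag{5}$$

Then t = Ω(n₁). Also η = Ω(1), because P ≤ ρn₁n₃.

**Initial Data Distribution:** Divide the index of range Θ(n₃) among the Θ(n₃/n₂) districts, giving O(n₂) values to each. If it is the patch index, do this by applying Lemma 8 to the mesh of districts. Each district gets an O(n₂)×O(n₂) part of X and the matching part of B.

Cut its part of X into gz₁×gz₂ blocks of side O(t). Give each slab a g×g subarray, with one block spread evenly over each cell. Spread the district's part of B evenly over the district. Spread A evenly over a single district. For the tensor with halos, assign each original entry to the patch containing its pixel and spread these entries in the same way.

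Each processor owns O(η + ρt²/V) = O(D/P) entries, so the distribution is O(1)-balanced.

**Communication Schedule:** We describe A and B as inputs. If one is the output, perform its movements in reverse order after Step 4, replacing copying by addition.

1. Exchange halos. Then pass A to all districts along a spanning tree of the mesh of districts.
2. The cells in a row of a slab need the same O(n₁)×O(t) panel of A. Those in a column need the same panel of B. Within each district, spread a copy of each panel evenly over every row or column of cells that needs it.
3. Pass each such word along its mesh line across the slab, leaving a copy at the same relative position in every cell.
4. Compute each cell's product. If Q < 1, the cell is one processor and this is local. Otherwise use Lemma 9.

**Cost Analysis:** In the halo exchange, each processor sends and receives O(η) words. By Lemma 8, they travel distance O(ℓ′). The same bounds hold for passing A between adjacent districts, and the spanning tree has bounded degree. Step 1 thus costs O(ηℓ′) by Lemma 7.

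In Step 2, each word has O(√z) destinations. Each processor receives O(1 + ρn₁t/(gV)) = O(η√z) words. This step costs O(η√z ℓ′) by Lemma 7. Step 3 has the same cost, since each mesh line in a slab has ℓ′ processors. By Eq. 5,

$$\eta\sqrt z\,\ell'=\frac{\rho n_1t\,\ell}{V}=\Theta\Bigl(\frac DP\,\ell\sqrt{Q/V}\Bigr)=O\Bigl(\frac DP\lambda\Bigr).$$

For the last step of this calculation, ℓ = V = 1 and λ = √Q when Q < 1. When Q ≥ 1, we have V = Θ(Q) and ℓ ≤ λ.

In the latter case t = Θ(n₁), and Step 4 starts with O(D/P) words per processor. By Lemma 9 it costs O(Dℓ/P). This proves the first assertion of Theorem 2.

For the second assertion, let d ≤ 3 and P ≤ n₂n₃. Only Step 4 with Q ≥ 1 must change. A cell has shape ℓ×ℓ×ℓ₃, with 1 ≤ ℓ₃ ≤ ℓ ≤ √Q ≤ n₁. Use the scheme of [15] within it, splitting the three matrix indices into ℓ, ℓ and ℓ₃ parts.

Each block is then needed along one mesh line. Spreading the blocks evenly over their lines costs O(Dℓ/P) by Lemma 7. Broadcasting or reducing a block costs at most a constant times its size, which is O(ρt²/(ℓℓ₃)) = O(Dℓ/P). Each processor multiplies its blocks directly, skipping padding and unused coefficients. The multiplications performed are exactly those of Eq. 1. ∎

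The proof of the first assertion works whenever ω < 2d/(d−1). A recent preprint [16] gives ω < 2.258 in all but finitely many characteristics, which would extend it to d ≤ 8 in those characteristics. In the parameter range of Theorem 2, improving the order of Theorem 1 in any fixed dimension would prove ω > 2.

## 3 CONCLUSION

Under the assumptions of Sec. 2 and Table 1, the optimal communication cost of a CNN layer on a mesh of dimension two to six is Θ(Dλ/P). The 2D, 2.5D and 3D costs of [15] are optimal on the corresponding meshes, whatever arithmetic or encoding is used. With equal sides and Q ≥ 1, the optimum is of order (D/P)^{1−1/d}(ρn₁²)^{1/d}. When a feature map is the largest tensor, the stencil therefore enters with exponent exactly 1/d.

We do not determine the optimum for processor counts outside the stated range, or for fully connected networks with large Q. Only Theorem 3 allows replicated inputs.
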